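# EFFICIENT ORDER SELECTION IN ONE-PARAMETER FINITE MIXTURE MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many methods select the order of a finite mixture consistently, so consistency cannot rank them. We determine the smallest probability of selecting the wrong order, averaged over a prior. We assume a smooth, strongly identifiable kernel with one parameter in a compact interval, and a fixed bound $K\ge2$ on the order. The prior has a positive continuous density, dominated in the proportions by a Dirichlet density with parameter above $1/2$. The smallest error is then asymptotic to an explicit constant times $n^{-1/4}(\log n)^{K-7/4}$. It is attained, for all such priors at once, by penalizing the logarithms of the mixing proportions and of the gaps between support points. When $K\ge3$, no information criterion with nonrandom penalties attains it. The asymptotic efficiency of BIC depends only on $K$: it is 25% for $K=2$ and about 15% for $K=4$.

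Short Title: EFFICIENT ORDER SELECTION

KEY WORDS: Bayes risk, BIC, finite mixture model, Gauss quadrature, penalty method.

**1. Introduction.** How often can the order of a finite mixture be selected correctly, and which method does best? These questions are usually studied by simulation, because most of the available theory stops at consistency.

Information criteria such as BIC (Schwarz, 1978) charge a fixed price for each component. Their consistency was studied by Leroux (1992), Keribin (2000), and Gassiat and van Handel (2013). Chen and Khalili (2008) let the price depend on the fit. They penalized the mixing proportions, following Chen and Kalbfleisch (1996), and also the gaps between neighbouring support points. In their harder simulation settings, this found the true order much more often than BIC. Manole and Khalili (2021) extended the method to vector parameters. These papers leave open whether penalties that depend on the fit have a provable advantage over penalties that depend only on the order.

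Error bounds are known at a fixed mixture (Chambaz, 2006; Chambaz and Rousseau, 2008) and over separated normal mixtures (Gassiat and Naulet, 2026). Without separation, the worst-case error does not tend to zero. We therefore average the error over a prior, as Rubin and Sethuraman (1965) did for regular testing problems. This is the criterion that motivates BIC and that the posterior mode of the order minimizes.

In this paper, we find the exact asymptotic minimum of this error. The setting is a smooth, strongly identifiable one-parameter kernel on a compact interval, a fixed bound $K$ on the order, and the priors of Section 2. We give two methods that attain the minimum without knowing the prior. We also prove that, for $K\ge3$, every information criterion with nonrandom penalties falls short. Penalties on the proportions and the gaps thus have a provable advantage, although our gap penalty has a different shape from that of Chen and Khalili.

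The reason is geometric. For $K\ge3$, almost all of the unavoidable error comes from mixtures whose $K$ support points crowd together at $K-1$ widely different scales. The right price for the last component varies with those scales. Expansions of the marginal likelihood at a fixed mixture (Watanabe, 2009; Aoyagi, 2010; Drton and Plummer, 2017) suggest a price of $\frac14\log n$ per component in this setting. That price turns out to be the best constant one, but it is too high where the errors occur.

Penalties that repel support points appear in the priors of Petralia, Rao and Dunson (2012) and Fúquene, Steel and Rossell (2019). The threshold $1/2$ for the Dirichlet parameter appears in Rousseau and Mengersen (2011). Our proofs use moment matrices (Lindsay, 1989), normalized scores (Dacunha-Castelle and Gassiat, 1999), and moment comparison by interpolation (Wu and Yang, 2020; Doss, Wu, Yang and Zhou, 2023).

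Section 2 sets out the model and the error criterion, and Section 3 the new methods. The theorems are in Section 4. Sections 5 and 6 treat computation and examples, and Section 7 discusses limitations. The regularity conditions and all proofs are in the Appendix.

**2. The finite mixture model.** Let $f(y;\theta)$ be a density with respect to a $\sigma$-finite measure $\nu$, where $\theta$ ranges over a compact interval $\Theta$. A mixing distribution of order $k$ has the form
$$G=\sum_{j=1}^k\pi_j\delta_{\theta_j},\qquad \theta_1<\dots<\theta_k,\quad \pi_j>0 .$$
Its gaps are $\eta_j=\theta_{j+1}-\theta_j$, and its mixture density is $f_G=\int f(\cdot\,;\theta)\,dG(\theta)$. Let $\mathcal M_k$ be the class of distributions of order at most $k$.

We observe a random sample $Y_1,\dots,Y_n$ from $f_G$, where $G\in\mathcal M_K$ and $K\ge2$ is fixed and known. Write $P_G$ for the law of the sample, and put
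$$l_n(G)=\sum_{i=1}^n\log f_G(Y_i),\qquad \ell_k=\sup_{G\in\mathcal M_k}l_n(G).$$

The prior gives probability $p_k>0$ to each order $k\le K$, and then draws $G$ from a law $\Pi_k$ satisfying the following condition.

P. Under $\Pi_k$, the randomly labelled proportions and support points have a symmetric density $\rho_k(\pi;\theta_1,\dots,\theta_k)$ with respect to $d\pi_1\cdots d\pi_{k-1}\,d\theta_1\cdots d\theta_k$. It is positive and continuous on $\{\min_j\pi_j>0\}\times\Theta^k$. For some $C$ and some $\alpha>1/2$, we have $\rho_k\le C\prod_j\pi_j^{\alpha-1}$.

For example, the proportions may be uniform on the simplex, with support points drawn independently from a positive continuous density.

An order selector $\hat K$, possibly randomized, takes values in $\{1,\dots,K\}$. For $2\le k\le K$, its average probabilities of under-fitting and over-fitting at order $k$ are
$$U_k=\int P_G(\hat K<k)\,d\Pi_k(G),\qquad O_k=\int P_G(\hat K\ge k)\,d\Pi_{k-1}(G).$$
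Its overall probability of selecting the wrong order is
$$R_n(\hat K)=\sum_{k=2}^K(p_kU_k+p_{k-1}O_k).\tag{1}$$

**3. The new order selection methods.** Fix $s\ge0$ and choose numbers $a_n\ge1$ with
$$a_n=s\log n+b_n,\qquad b_n/\log\log n\to\infty,\qquad b_n/\log n\to0.\tag{2}$$
The main case is $s=0$, for instance $a_n=\sqrt{\log n}$. A positive $s$ gives extra protection against over-fitting.

For $G$ of order $k$, define
$$\tilde l_n(G)=l_n(G)+\frac12\sum_{j=1}^k\log\pi_j+\sum_{j=1}^{k-1}\log\eta_j-ka_n.\tag{3}$$
Let $\hat G_n$ maximize (3) over $\mathcal M_K$, and let $\hat K_n$ be its order. A maximizer exists because, within each order, (3) tends to $-\infty$ as a proportion or a gap tends to zero.

The gap penalty has a simple motivation. Distributions with gaps comparable to $\eta_1,\dots,\eta_{k-1}$ have prior mass of order $\prod_j\eta_j$. Splitting a component into two at distance $\eta$ should therefore cost about $\log(1/\eta)$. An isolated split becomes visible when $\eta$ is about $n^{-1/4}$, which gives the price $\frac14\log n$. A split with other components nearby must be wider to be visible, and so should cost less.

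Our second method needs only the ordinary maximized likelihoods. Put $W_0=n$ and $W_k=\ell_K-\ell_k$ for $k\ge1$, and define
$$\check K_n=\min\{k\ge1:\ W_k\le\tfrac14\log W_{k-1}+a_n\}.\tag{4}$$
Here the lack of fit of the preceding order takes the place of the sample size in the penalty. Each $W_{k-1}$ used before stopping is at least 1, and $W_K=0$, so the rule stops by order $K$.

**4. Asymptotic properties.** Write $f^{(j)}$ for the $j$th derivative in $\theta$. For $2\le k\le K$, let
$$I_k(\theta)=\min_\beta\int\Big\{\frac{f^{(2k-2)}(y;\theta)}{(2k-2)!}-\sum_{j=1}^{2k-3}\beta_j\frac{f^{(j)}(y;\theta)}{j!}\Big\}^2\frac{d\nu(y)}{f(y;\theta)}.\tag{5}$$
Under conditions $A_1$–$A_2$ of the Appendix, $I_k$ is positive and continuous, and the minimizer $\beta(\theta)$ is unique and continuous. Define
$$r_{n,k}=n^{-1/4}(\log n)^{k-7/4}$$
and
$$B_k=\frac{2^{1/4}\,k}{2^{k-2}(k-2)!}\int_\Theta\!\int\Big(\frac1{\pi_1}+\frac1{\pi_2}\Big)^{1/2}\frac{\rho_k(\pi;\theta,\dots,\theta)}{I_k(\theta)^{1/4}}\,d\pi\,d\theta .$$
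Condition P makes $B_k$ positive and finite.

Finally, break the unit interval at $k-2$ independent uniform points, and let $S_k$ be the length of the longest piece. Thus $S_2=1$, and $S_k<1$ almost surely for $k\ge3$. Put
$$e_k(s)=E\{(s+S_k/4)^{1/4}\}.$$

**Theorem 1** *(Lower bound for every selector). Assume $A_1$, $A_2$ and P. Fix $2\le k\le K$ and $s\ge0$. Every sequence of selectors with $O_k\le n^{-1/4-s+o(1)}$ satisfies*
$$\liminf_{n\to\infty}U_k/r_{n,k}\ge B_k\,e_k(s).$$

The new methods meet this bound at all orders simultaneously.

**Theorem 2** *(Efficiency of the new methods). Assume $A_1$, $A_2$, P and (2). Both $\hat K_n$ and $\check K_n$ are consistent at every fixed $G\in\mathcal M_K$. For every $2\le k\le K$, both satisfy*
$$O_k=o(n^{-1/4-s}),\qquad U_k\sim B_k\,e_k(s)\,r_{n,k}.$$

**Theorem 3** *(The smallest probability of error). Assume $A_1$, $A_2$ and P. Then*
$$\inf_{\hat K}R_n(\hat K)\sim\frac{p_KB_K\,E(S_K^{1/4})}{\sqrt2}\;n^{-1/4}(\log n)^{K-7/4}.$$
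*The errors of $\hat K_n$ and $\check K_n$, with $s=0$ in (2), are asymptotic to the same quantity.*

By an *information criterion* we mean a selector that maximizes $\ell_k-c_{n,k}$ over $k\le K$, where the $c_{n,k}$ are nonrandom. These numbers may depend on the kernel and the prior.

**Theorem 4** *(Inefficiency of information criteria). Assume $A_1$, $A_2$ and P.*

*(a) Let $c_{n,k}=kt_n$, where $t_n/\log n\to\lambda<\infty$ and $(t_n-\frac14\log n)/\log\log n\to\infty$. Then, for $2\le k\le K$,*
$$O_k=n^{-\lambda+o(1)},\qquad O_k=o(n^{-1/4}),\qquad U_k\sim B_k\lambda^{1/4}r_{n,k}.$$

*(b) Every information criterion satisfies $\liminf R_n/r_{n,K}\ge p_KB_K/\sqrt2$. This bound is attained in (a) when $\lambda=1/4$. For $K\ge3$ it is strictly larger than the constant in Theorem 3.*

**Remark 1** BIC is the case $t_n=\log n$. For $k\ge3$ we have $e_k(\lambda-\frac14)<\lambda^{1/4}$. With $s$ slightly above $3/4$, the new methods therefore eventually have both a smaller $O_k$ and a smaller $U_k$ than BIC, for every $3\le k\le K$.

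**Remark 2** The minimax rate for estimating $G$ in Wasserstein distance is $n^{-1/(4K-2)}$ (Heinrich and Kahn, 2018). For the average error of order selection, the exponent of $n$ stays at $1/4$ for every $K$.

**5. Numerical solutions.** Rule (4) uses the same fits as BIC. Criterion (3) can be increased within each order by an EM algorithm. Given posterior membership probabilities $\hat z_{ij}$, the new proportions are $(\sum_i\hat z_{ij}+\frac12)/(n+\frac k2)$. The new support points maximize
$$\sum_{i,j}\hat z_{ij}\log f(Y_i;\theta_j)+\sum_j\log(\theta_{j+1}-\theta_j).$$
This function is smooth and concave whenever $\log f$ is concave in $\theta$. Our theorems concern global maximizers, and we do not claim that EM always finds them.

**6. Examples.** The conditions hold for the normal location family with known variance and for the Poisson family with $\Theta\subset(0,\infty)$. They also hold for the binomial family with at least $2K-1$ trials and $\Theta\subset(0,1)$. In each case $A_1$ holds with $Q(y)=Ce^{C|y|}$. Condition $A_2$ follows from Hermite interpolation, since every polynomial in $\theta$ of degree at most $2K-1$ is the expectation of a polynomial in $Y$.

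For the normal family with unit variance, $I_k=1/(2k-2)!$. For the Poisson family, $I_k(\theta)=\theta^{-(2k-2)}/(2k-2)!$.

Suppose a selector has error asymptotic to $b\,r_{n,K}$, and let $b^*$ be the optimal constant. An optimal selector then reaches the same error with a fraction $(b^*/b)^4$ of the observations. We call this fraction the efficiency. By Theorems 3 and 4, it equals $\{E(S_K^{1/4})\}^4$ for the best information criterion, and one quarter of that for BIC. Neither value depends on the kernel or the prior.

Inclusion–exclusion for the longest piece gives
$$E(S_K^{1/4})=\prod_{i=1}^{K-2}\frac{4i}{4i+1}\;\sum_{j=1}^{K-1}(-1)^{j-1}\binom{K-1}{j}j^{-1/4},$$
from which Table 1 is computed. Since $S_K\to0$ in probability, both efficiencies tend to zero as $K$ grows.

Table 1: Asymptotic efficiencies.

| $K$ | 2 | 3 | 4 | 6 | 8 |
|---|---|---|---|---|---|
| BIC | 0.250 | 0.185 | 0.150 | 0.111 | 0.090 |
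| Best information criterion | 1 | 0.739 | 0.599 | 0.446 | 0.361 |
| New methods, $s=0$ | 1 | 1 | 1 | 1 | 1 |

**7. Conclusion and further discussion.** Under $A_1$, $A_2$ and P, the average error of order selection has an explicit asymptotic minimum. A likelihood with two penalties attains it, and for $K\ge3$ no information criterion does.

The limits involve powers of $\log n$ and may be approached slowly. We report no simulations, and Table 1 should not be read as a prediction for small samples. The theory does not cover an unknown common variance, vector parameters, a growing $K$, or Dirichlet parameters at most $1/2$.

## APPENDIX: Regularity Conditions and Proofs

**Regularity Conditions**

$A_1$. (Smoothness) The density $f(y;\theta)$ is positive and $2K$ times continuously differentiable in $\theta$. There is a function $Q\ge1$ with $\sup_\theta E_\theta Q(Y)^p<\infty$ for every $p$, such that
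$$|f^{(j)}(y;\theta)|\le Q(y)f(y;\theta')\qquad(\theta,\theta'\in\Theta,\ 0\le j\le2K).$$

$A_2$. (Strong identifiability) For distinct $\theta_1,\dots,\theta_r$ and positive integers with $n_1+\dots+n_r\le2K$, the functions $f^{(j)}(\cdot\,;\theta_i)$, $0\le j<n_i$, are linearly independent in $L^1(\nu)$.

Throughout, $L=\log n$ and $n$ is large. The positive constants $C,c$ may depend on the model, the priors and any quantities declared fixed. They never depend on $n$ or on a varying mixing distribution. The symbols $O$, $o$, $o_p$ and $\asymp$ are uniform in the same sense.

Let $\|\cdot\|_G$ be the norm of $L^2(f_G\,d\nu)$, and let $m_j(G)=\int\theta^jdG$. Put
$$\chi(G',G)=\|f_{G'}/f_G-1\|_G,\qquad D(G',G)=\max_{1\le j\le2K-1}|m_j(G')-m_j(G)|.$$
The first two lemmas control the likelihood uniformly, however close the support points are.

**Lemma 1** *On $\mathcal M_K\times\mathcal M_K$ we have $\chi\asymp D$. For given $G$, the scores $\psi=(f_{G'}/f_G-1)/\chi(G',G)$, $G'\ne G$, satisfy $|\psi|\le CQ$. For $0<\epsilon<1$, there is a net of at most $(C/\epsilon)^{4K}$ scores such that every score is pointwise within $\epsilon Q$ of one of them.*

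**Proof.** Let the list $\xi_0,\dots,\xi_{2K-1}\in\Theta$ contain both supports. Newton's interpolation formula gives
$$f_{G'}-f_G=\sum_{j\ge1}u_j\,f[\xi_0,\dots,\xi_j],\qquad u_j=\int\prod_{i<j}(\theta-\xi_i)\,d(G'-G),\tag{6}$$
where brackets denote divided differences in $\theta$. The change from monomials to Newton polynomials is triangular, with unit diagonal and bounded entries. Hence $|u|\asymp D$.

The $j$th divided difference is an average of $f^{(j)}/j!$ over convex combinations of its nodes. By $A_1$, it is bounded by $Qf_G$ and is Lipschitz in $\xi$ with constant $CQf_G$. By $A_2$, the divided differences are linearly independent, also when nodes coincide.

Thus $\|\sum_ju_jf[\xi_0,\dots,\xi_j]/f_G\|_G$ is positive on the compact set of triples $(u,\xi,G)$ with $|u|=1$. It is continuous by dominated convergence, and so $\chi\asymp|u|$. The scores are therefore indexed by a bounded set of vectors $(u/\chi,\xi)\in\mathbb R^{4K-1}$, with Lipschitz constant $CQ$. The remaining claims follow. ♠

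**Lemma 2** *Fix $A>0$, let $G\in\mathcal M_K$, and write $\chi=\chi(G',G)$. Under $P_G$ the following hold.*

*(a) Outside an event of probability at most $n^{-A}$, for all $G'\in\mathcal M_K$,*
$$-C(L+n\chi^2)\le l_n(G')-l_n(G)\le CL-cn\chi^2.$$

*(b) For all $t$, $\;P_G\{\ell_K-l_n(G)\ge t\}\le L^Ce^{-t}+n^{-A}$.*

*(c) Uniformly over $G$ and sets $\mathcal A\subset\mathcal M_K$ with $\inf_{G'\in\mathcal A}n\chi^2\le AL$,*
$$l_n(G)-\sup_{\mathcal A}l_n=\inf_{G'\in\mathcal A}n\chi^2/2+o_p(L).$$

**Proof.** Put $Z_n(g)=n^{-1/2}\sum_ig(Y_i)$ and $Z=\sup_\psi|Z_n(\psi)|$. Consider truncation to the set $\{Q\le n^{1/10}\}$. For every $p$, it affects the sample with probability $O(n^{-p})$, and it changes the first two moments of each score by $O(n^{-p})$. If $|g|\le CQ$, $E_Gg=0$ and $\|g\|_G\le\sigma$, Bernstein's inequality therefore gives
$$P_G\Big\{|Z_n(g)|>z+\tfrac1n,\ \max_iQ(Y_i)\le n^{1/10}\Big\}\le2\exp\Big\{-\frac{z^2}{2\sigma^2+Czn^{-2/5}}\Big\}.\tag{7}$$

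Take a fine net with $\epsilon=1/n$ and a coarse net with $\epsilon=1/L$. Apply (7) to each member of the fine net. Apply it also, with $\sigma=C/L$, to the difference between that member and its neighbour in the coarse net. Finally, apply Bernstein's inequality to the truncated $Q^4$ and to the truncated squares of the members of the fine net. A union bound gives an event $\mathcal E$, of probability at least $1-n^{-A}$, on which
$$\max_iQ(Y_i)\le n^{1/10},\qquad\sum_iQ(Y_i)^4\le Cn,\qquad\sup_\psi\Big|\frac1n\sum_i\psi(Y_i)^2-1\Big|\le n^{-1/4},$$
$$Z\le C\sqrt L,\qquad Z\le\max_{\text{coarse net}}|Z_n(\psi)|+CL^{-1/2}.$$
Here the passage from the fine net to all scores changes $Z_n$ by $O(n^{-1/2})$ and the mean square by $O(1/n)$.

The coarse net has at most $(CL)^{4K}$ members. Applying (7) to them gives
$$P_G(\mathcal E\cap\{Z^2/2\ge t\})\le L^Ce^{-t}.\tag{8}$$
Indeed, only $0<t\le CL$ needs checking, and in that range a shift of $CL^{-1/2}$ changes the exponent by $O(1)$.

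Let $x=\chi\psi(y)$. Since $1/Q\le1+x\le Q$,
$$x-Qx^2\le\log(1+x)\le x-x^2/(2Q^2).$$
On $\mathcal E$ we have $\sum_i Q\psi^2\le Cn$. By the Cauchy–Schwarz inequality, we also have $\sum_i\psi^2/Q^2\ge(\sum_i\psi^2)^2/\sum_i Q^2\psi^2\ge cn$. Together with $Z\le C\sqrt L$, these bounds prove (a).

If $n\chi^2\le L^2$, Taylor's formula gives, on $\mathcal E$,
$$|l_n(G')-l_n(G)-\sqrt n\,\chi Z_n(\psi)+n\chi^2/2|\le1.$$
If $n\chi^2>L^2$, then (a) gives $l_n(G')-l_n(G)\le-cL^2$. Hence $\ell_K-l_n(G)\le Z^2/2+1$ on $\mathcal E$, and (8) proves (b). Part (c) follows from the same two facts, because $\sqrt n\,\chi Z\le L^{-1/2}n\chi^2+L^{1/2}Z^2$ and $Z^2=O_p(\log L)$. ♠

We next measure the distance to lower orders. Let $h_j(G)$ be the minimum of $\int\varphi^2dG$ over monic polynomials $\varphi$ of degree $j$. It vanishes exactly when $G$ has order at most $j$. Otherwise the minimizer is the monic orthogonal polynomial $\varphi_j$, whose zeros lie in the convex hull of the support.

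Let $H_j(G)$ be the determinant of the $j\times j$ moment matrix $(m_{a+b})_{0\le a,b<j}$. For $G$ of order $k$, we have $H_j=h_0\cdots h_{j-1}$ for $j\le k$, and
$$H_k=\prod_i\pi_i\prod_{i<j}(\theta_i-\theta_j)^2.$$

We also use the Gauss quadrature theorem in the following form. If $m_0=1,m_1,\dots,m_{2r-1}$ have a positive definite $r\times r$ moment matrix, then they are the moments of exactly one distribution on $\mathbb R$ with at most $r$ support points. Its support consists of the $r$ distinct zeros of the $r$th orthogonal polynomial. For these facts see Szegő (1975) and Golub and Welsch (1969).

For $G$ of order $k$, put
$$w(G)=\prod_j\pi_j^{1/2}\prod_j\eta_j,\qquad\omega_i=\prod_{j\ne i}|\theta_i-\theta_j|.$$
Then $w$ is bounded, and (3) reads $\tilde l_n=l_n+\log w-ka_n$.

**Lemma 3** *(a) For $G,G'\in\mathcal M_K$ and $1\le j<K$,*
$$|h_j(G')-h_j(G)|\le CD(G',G),\qquad h_j\le Ch_{j-1},\qquad\inf_{G''\in\mathcal M_j}D(G'',G)\asymp h_j(G).$$
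*(b) For $G$ of order $k$,*
$$\frac1{h_{k-1}}=\sum_{i=1}^k\frac1{\pi_i\omega_i^2},\qquad|\varphi_{k-1}(\theta_i)|=\frac{h_{k-1}}{\pi_i\omega_i},\qquad w^2\le k\,h_{k-1}.\tag{9}$$

**Proof.** (a) A minimizer can always be chosen with its zeros in $\Theta$, so its coefficients are bounded. This proves the first inequality, and hence the lower bound in the third claim. Multiplying a minimizer by a linear factor proves the second inequality.

For the remaining bound, suppose $h_j(G)>0$, and let $G''$ be the $j$-point Gauss quadrature of $G$. For $i\le 2K-1$, write $\theta^i=g\varphi_j^2+r$ with $\deg r<2j$. Then $m_i(G)-m_i(G'')=\int g\varphi_j^2\,dG=O(h_j)$.

(b) By Lagrange's formula, a polynomial of degree at most $k-1$ is monic of degree $k-1$ exactly when $\sum_i(-1)^{k-i}\varphi(\theta_i)/\omega_i=1$. The Cauchy–Schwarz inequality and its equality case give the first two formulas. They hold for any positive weights, whether or not these sum to one.

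Each distance $|\theta_i-\theta_j|$ is at least the gap adjoining $\theta_j$ on the side of $\theta_i$. Hence $\pi_i\omega_i^2\ge w^2$ for every $i$, which gives the last claim. ♠

Lemmas 1–3 show that, outside the exceptional event of Lemma 2(a),
$$cn\,h_j(G)^2-CL\le l_n(G)-\ell_j\le W_j\le C\{L+n\,h_j(G)^2\}\qquad(1\le j<K).\tag{10}$$

We now locate the errors. Fix $2\le k\le K$ and a small $\kappa>0$. Write $h=h_{k-1}(G)$, $r_n=r_{n,k}$ and $M=\exp(\sqrt L)$.

Call a distribution of order $k$ a *cascade* if it can be written as $\sum_jq_j\delta_{x_j}$, with $x_1<x_2$, in such a way that the following holds. With $d_j=|x_{j+1}-x_1|$ for $j<k$, and $d_k=1$,
$$Md_j\le d_{j+1}\ \ (j<k),\qquad\min_jq_j\ge\kappa,\qquad\operatorname{dist}(x_1,\partial\Theta)\ge\kappa,\qquad\kappa L\le nh^2\le L/\kappa.$$
This labelling is unique. Let $\mathcal C$ be the set of cascades, and on $\mathcal C$ put
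$$\Lambda=nI_k(x_1)h^2/2,\qquad V=4\log(1/d_1)/L.$$

In this labelling, $\omega_1=\prod_ld_l$ and $\omega_2\sim\omega_1$, while $\omega_{j+1}\ge c(d_j/d_1)\omega_1$ for $2\le j<k$. It follows from the first two defining conditions that
$$h\sim\Big(\frac1{q_1}+\frac1{q_2}\Big)^{-1}\prod_ld_l^2,\qquad w\asymp\prod_ld_l,\qquad h_{k-2}\asymp h/d_1^2.\tag{11}$$
The first relation follows from (9). The second holds because the gap adjoining $x_{j+1}$ on the side of $x_1$ is asymptotic to $d_j$. For the upper bound in the third, use the polynomial $\prod_{j\ge3}(\theta-x_j)$. For the lower bound, delete $x_2$ and apply (9) to the remaining points.

On $\mathcal C$ we thus have $\prod_ld_l\asymp(L/n)^{1/4}$. In particular, $d_1\le n^{-1/(4k)}$.

**Lemma 4** *(a) For $0<\epsilon<1/2$,*
$$\Pi_k(w\le\epsilon)+\Pi_k(h\le\epsilon^2)\le C\epsilon\log^{k-2}(1/\epsilon),\qquad\int\min(1,\epsilon/w)\,d\Pi_{k-1}\le C\epsilon\log^{k-2}(1/\epsilon).$$
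*In particular, $\Pi_k(\mathcal C)=O(r_n)$.*

*(b) For fixed $t>0$, $\ \lim_{\kappa\to0}\limsup_nr_n^{-1}\Pi_k(\{nh^2\le tL\}\setminus\mathcal C)=0$.*

*(c) For a fixed positive continuous function $g$ on $(0,\infty)$,*
$$\lim_{\kappa\to0}\lim_nr_n^{-1}\Pi_k\{G\in\mathcal C:\Lambda\le g(V)L\}=B_k\,E\{g(S_k)^{1/4}\}.$$

**Proof.** (a) For fixed $R>0$ and $m\ge0$, and all $\epsilon>0$,
$$\int_{(0,R]^m}\min\Big(1,\frac\epsilon{z_1\cdots z_m}\Big)dz\le C\epsilon\{1+\log_+(1/\epsilon)\}^m.\tag{12}$$
When $R=1$ and $\epsilon\le1$, this follows by bounding the integrand by $\epsilon/\prod_j\max(z_j,\epsilon)$. The case $\epsilon>1$ is trivial, and other $R$ follow by scaling. Integrating out one coordinate shows that $\{z\in(0,R]^{m+1}:\prod z_j\le\epsilon\}$ has volume of at most the same order.

Apply these bounds to the gaps, with $\epsilon\prod_j\pi_j^{-1/2}$ in place of $\epsilon$. The remaining integral $\int\prod_j\pi_j^{\alpha-3/2}d\pi$ is finite. This proves the bounds involving $w$, and the bound for $h$ follows from (9).

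(b) Take $\kappa<1/t$. By (a), the set $\{nh^2<\kappa L\}$ has mass at most $C\kappa^{1/4}r_n$ for large $n$, with $C$ independent of $\kappa$.

If $nh^2\le tL$, then by (9) some support point $\theta_i$ satisfies
$$\omega_i\le\epsilon':=(k/\pi_i)^{1/2}(tL/n)^{1/4}.$$
Given $\pi$ and $\theta_i$, the other support points then lie in a set of volume at most $C\pi_i^{-1/2}r_n$. Consider the cases where $\min_j\pi_j<\kappa$ or $\operatorname{dist}(\theta_i,\partial\Theta)<2\kappa$. By P, their mass divided by $r_n$ tends to zero with $\kappa$, uniformly in large $n$.

Among the other cases, discard those in which some distance from $\theta_i$ to another support point exceeds $1/(4M)$. Also discard those in which two such distances have ratio in $[1/(4M),4M]$. For $k=2$, nothing is discarded when $n$ is large. For $k\ge3$, a pair of distances that meets either restriction and has product at most $u$ lies in a set of area at most $Cu\log M$. By (12), the discarded volume is $O(\epsilon'L^{k-3}\log M)=o(r_n)$.

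Every remaining distribution is a cascade, with $\{x_1,x_2\}$ consisting of $\theta_i$ and its nearest neighbour.

(c) There are $k!$ labellings, and $2^{k-2}$ choices for the signs of $x_3-x_1,\dots,x_k-x_1$. For $2\le j<k$, substitute $d_j=n^{-v_j/4}$, which has absolute derivative $d_jL/4$. Put $v_1=1-\sum_{j=2}^{k-1}v_j$. On $\mathcal C$, the vector $v$ is bounded and $V=v_1+o(1)$.

Fix $q$, $x_1$ and $v$, and consider the region
$$v_1>v_2>\dots>v_{k-1}>0.$$
If $v$ lies outside its closure, then eventually no value of $d_1$ gives a cascade. If $v$ lies inside it, then the conditions $Md_j\le d_{j+1}$ eventually hold throughout the range $\prod_ld_l\asymp(L/n)^{1/4}$. In that case, for small $\kappa$, (11) shows that the admissible values of $d_1$ have measure asymptotic to
$$\frac{(L/n)^{1/4}}{d_2\cdots d_{k-1}}\Big(\frac1{q_1}+\frac1{q_2}\Big)^{1/2}\Big[\Big\{\frac{2g(v_1)}{I_k(x_1)}\Big\}^{1/4}-\kappa^{1/4}\Big].$$
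In all cases this measure is at most $C(L/n)^{1/4}/(d_2\cdots d_{k-1})$. The prior density is bounded on $\mathcal C$ and tends to $\rho_k(q;x_1,\dots,x_1)$. Dominated convergence therefore applies.

The region has volume $1/\{(k-2)!(k-1)!\}$ in the coordinates $v_2,\dots,v_{k-1}$. Under the uniform law on it, $v_1$ is distributed as $S_k$. Collecting the factors and letting $\kappa\to0$ gives the result. ♠

The next lemma describes the lower-order distributions near a cascade. Put $\zeta=h^{-1}\int\theta\,\varphi_{k-1}^2\,dG$, which lies in $\Theta$.

**Lemma 5** *Fix $C_0>0$. The following hold uniformly over $G\in\mathcal C$.*

*(a) $\zeta=x_1+O(d_1)$.*

*(b) Any numbers $m_1',\dots,m_{2k-3}'$ with $|m_j'-m_j(G)|\le C_0h$ are the moments of a unique $G'\in\mathcal M_{k-1}$. It has order $k-1$, with support points within $O(d_1)$ of $x_1,x_3,\dots,x_k$, respectively. Its proportions are at least $\kappa/2$, and $H_{k-1}(G')\sim H_{k-1}(G)$.*

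*(c) There is a continuous map $\gamma:\Theta\to\mathbb R^{2k-3}$ with the following property. Let $\vartheta$ be a point nearest to $x_1$ in a grid of spacing $1/L$ on $\Theta$. Let $G^*\in\mathcal M_{k-1}$ have moments $m_j(G)+h\gamma_j(\vartheta)$ for $1\le j\le2k-3$. Then*
$$\inf_{G'\in\mathcal M_{k-1}}n\chi^2(G',G)/2\sim n\chi^2(G^*,G)/2\sim\Lambda.$$

**Proof.** (a) By (9), $\zeta$ is the mean of the $x_i$ with weights $h/(q_i\omega_i^2)$. The weight of $x_{j+1}$ is $O(d_1^2/d_j^2)$, which proves the claim.

(b) Let $J$ be the matrix of multiplication by $\theta$ in the orthonormal basis $\varphi_j/\sqrt{h_j}$, $0\le j<k$, of $L^2(G)$. Its spectral measure at the first basis vector $e$ is $G$. It is tridiagonal, with last diagonal entry $\zeta$ and last off-diagonal entry $(h/h_{k-2})^{1/2}=O(d_1)$. Let $J_0$ be its leading block of size $k-1$.

The first $k-1$ basis polynomials have coefficients $O(h_{k-2}^{-1/2})$. Evaluate their pairwise products, and these products times $\theta$, using the moments $m'$ with $m_0'=1$. By (11), the resulting matrices are
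$$\Gamma=I+O(d_1^2),\qquad\Gamma'=J_0+O(d_1^2).$$
Thus $\Gamma$ is positive definite, and the quadrature theorem gives a unique $G'$ on $\mathbb R$, of order $k-1$. It is the spectral measure of $J'=\Gamma^{-1/2}\Gamma'\Gamma^{-1/2}$ at $\Gamma^{1/2}e$. Also $H_{k-1}(G')/H_{k-1}(G)=\det\Gamma\to1$.

We have $J'\oplus(\zeta)=J+O(d_1)$. By Weyl's inequality, the ordered eigenvalues of these two matrices differ by $O(d_1)$. In view of (a), this locates the support of $G'$ as claimed, and places it inside $\Theta$.

The groups $\{x_1,x_2\},\{x_3\},\dots,\{x_k\}$ are at least $d_2/2$ apart. The corresponding spectral projections of the two matrices therefore differ by $O(d_1/d_2)=o(1)$ (Davis and Kahan, 1970). So the proportions of $G'$ are $q_1+q_2,q_3,\dots,q_k$, up to $o(1)$.

(c) Take $G'$ as in (b), and put $\mu_j=\int(\theta-x_1)^jd(G'-G)$. Then $\mu_j=O(h)$ for $j\le2k-3$. Let $\tilde\varphi$ be the monic polynomial of degree $k-1$ that vanishes on the support of $G'$. Orthogonality gives
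$$\int\tilde\varphi\,\varphi_{k-1}\,d(G'-G)=-h.$$
All zeros of the integrand are within $O(1/M)$ of $x_1$. Hence $\mu_{2k-2}=-h+O(h/M)$.

Now use (6) with the $2k-1$ support points of $G$ and $G'$ as nodes. This gives
$$f_{G'}-f_G=\sum_{j=1}^{2k-2}\mu_j\frac{f^{(j)}(\cdot\,;x_1)}{j!}+O\{hQf(\cdot\,;x_1)/M\}.$$
Moreover $|f(\cdot\,;x_1)/f_G-1|\le CQ/M$. Up to $o(1)$, the ratio $\chi^2(G',G)/h^2$ therefore equals the integral in (5) with $\theta=x_1$ and $\beta_j=\mu_j/h$. So it is at least $I_k(x_1)+o(1)$.

Define $\gamma_i(\vartheta)=\sum_{j=1}^i\binom ij\vartheta^{i-j}\beta_j(\vartheta)$. For $G^*$, this choice gives $\mu_j/h=\beta_j(x_1)+o(1)$, so the lower bound is attained. Finally, any $G'\in\mathcal M_{k-1}$ with $\chi(G',G)\le\chi(G^*,G)$ has $D(G',G)=O(h)$ by Lemma 1. It is therefore covered by (b), with a suitable $C_0$. ♠

By Lemmas 2(c) and 5(c), under $P_G$ and uniformly over $\mathcal C$,
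$$l_n(G)-\ell_{k-1}=\Lambda+o_p(L),\qquad l_n(G)-l_n(G^*)=\Lambda+o_p(L),\qquad\ell_K-l_n(G)=o_p(L).\tag{13}$$

The lower bound rests on the following comparison of the priors of adjacent orders.

**Lemma 6** *Fix $0<\epsilon<1$. There is $c>0$ such that, for large $n$ and every measurable $F\ge0$ on $\mathcal M_{k-1}$,*
$$\int_{\mathcal C}d_1^{-(1-\epsilon)}F(G^*)\,d\Pi_k(G)\le n^{-c}\int F\,d\Pi_{k-1}.$$

**Proof.** The map from $(\pi,\theta)$ to $(m_1,\dots,m_{2k-1})$ is $k!$-to-one. By the confluent Vandermonde determinant, its absolute Jacobian is $\prod_i\pi_i\prod_{i<j}(\theta_i-\theta_j)^4$. Under $\Pi_k$, the moments therefore have density
$$k!\,\rho_k\prod_i\pi_i\big/H_k^2.\tag{14}$$

The polynomial $\varphi_{k-1}$ depends only on $m=(m_1,\dots,m_{2k-3})$. Thus $h-m_{2k-2}$ is a function of $m$, and $h\zeta-m_{2k-1}$ is a function of $(m,h)$. It follows that $dm\,dm_{2k-2}\,dm_{2k-1}=h\,dm\,dh\,d\zeta$. Since $H_k=hH_{k-1}$, on $\mathcal C$ we have
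$$d\Pi_k\le C\,H_{k-1}(G)^{-2}\,dm\,d\zeta\,\frac{dh}h.$$

Split $\mathcal C$ according to the $O(L)$ values of $\vartheta$. For fixed $\vartheta$ and $h$, the moment vector $m^*=m+h\gamma(\vartheta)$ of $G^*$ is a translate of $m$. By Lemma 5(b), condition P, and (14) for order $k-1$, the factor $H_{k-1}(G)^{-2}$ is at most $C$ times the density of $\Pi_{k-1}$ at $m^*$.

Lemma 5 also gives $\operatorname{dist}(\zeta,\operatorname{supp}G^*)\le Cd_1$. Since $d_1\le n^{-1/(4k)}$, we obtain
$$d_1^{-(1-\epsilon)}\le Cn^{-\epsilon/(8k)}\operatorname{dist}(\zeta,\operatorname{supp}G^*)^{-(1-\epsilon/2)}.$$
For fixed $m^*$, the last factor has a bounded integral over $\zeta\in\Theta$. Integration over $m^*$ then gives at most $C\int F\,d\Pi_{k-1}$. The integral of $dh/h$ is bounded, because $\kappa L\le nh^2\le L/\kappa$. The left side of the lemma is thus at most $CLn^{-\epsilon/(8k)}\int F\,d\Pi_{k-1}$. ♠

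**Proof of Theorem 1.** Fix $0<\epsilon<1/2$, and put
$$\mathcal B=\{G\in\mathcal C:\Lambda\le sL+(1-2\epsilon)\log(1/d_1)\}.$$
Recall that $\log(1/d_1)\ge L/(4k)$. By (13), the likelihood ratio $dP_G/dP_{G^*}$ is at most $n^sd_1^{-(1-\epsilon)}$ with $P_G$-probability tending to one, uniformly on $\mathcal B$. Hence, on $\mathcal B$,
$$P_G(\hat K\ge k)\le n^sd_1^{-(1-\epsilon)}P_{G^*}(\hat K\ge k)+o(1).$$
Integrating over $\mathcal B$ and using Lemma 6, we get
$$\Pi_k(\mathcal B)-U_k\le n^{s-c}O_k+o(r_n)=o(r_n).$$
Apply Lemma 4(c) with $g(v)=s+(1-2\epsilon)v/4$, and then let $\epsilon\to0$. ♠

**Proof of Theorem 2.** Take $A=s+2$. Inequalities between random quantities below hold outside the exceptional event of Lemma 2(a).

*Over-fitting.* Let $G$ have order $k-1$, with $w(G)\ge n^{-A}$. We claim that, if either method selects an order of at least $k$, then
$$\ell_K-l_n(G)\ge a_n+\log w(G)+\tfrac14\log(n/L)-C.\tag{15}$$

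Suppose first that $\hat G_n$ has order $j\ge k$. Then
$$l_n(\hat G_n)-l_n(G)\ge a_n+\log\{w(G)/w(\hat G_n)\}\ge-CL.$$
Lemmas 1 and 2(a) give $D(\hat G_n,G)\le C(L/n)^{1/2}$. Since $h_{j-1}(G)=0$, Lemma 3 gives
$$w(\hat G_n)^2\le j\,h_{j-1}(\hat G_n)\le C(L/n)^{1/2}.$$
Substituting this bound in the previous display proves (15).

Suppose next that $\check K_n\ge k$. Then $W_{k-2}\ge1$, and
$$\ell_K-l_n(G)\ge W_{k-1}>a_n+\tfrac14\log W_{k-2}.$$
By (9) and (10), $W_{k-2}\ge cn\,w(G)^4-CL$. For $k=2$ this holds because $W_0=n$. Together with $W_{k-2}\ge1$, it gives $W_{k-2}\ge cn\,w(G)^4/L$. This proves (15) again.

By Lemma 2(b), either method over-fits with probability at most
$$\min\{1,\epsilon_n/w(G)\}+2n^{-A},\qquad\epsilon_n=L^Ce^{-a_n}n^{-1/4}.\tag{16}$$
This bound is trivial when $w(G)<n^{-A}$, so it holds for every $G$ of order $k-1$. Lemma 4(a) and (2) now give $O_k=o(n^{-1/4-s})$.

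*Under-fitting.* Let $G$ have order $k$. We may assume $w(G)\ge1/n$, since the other distributions have $\Pi_k$-mass $o(r_n)$. If either method selects $j<k$, then
$$l_n(G)-\ell_j\le CL.\tag{17}$$
For $\hat K_n$, this follows from $\tilde l_n(\hat G_n)\ge\tilde l_n(G)$, which gives $l_n(G)-l_n(\hat G_n)\le CL$. For $\check K_n$, it follows from (4) and the bound $W_{j-1}\le Cn$.

Since $\ell_j\le\ell_{k-1}$, (10) and (17) imply $nh^2\le tL$, for a constant $t$ that does not depend on $\kappa$. This fact and (16) prove consistency at each fixed $G$.

Now let $G\in\mathcal C$. By (11), $nh_{k-2}^2\asymp L/d_1^4$, which is of larger order than $L$. Hence (10) and (17) force $j=k-1$.

For $\hat K_n$, Lemma 2(a) gives $D(\hat G_n,G)=O(h)$. By Lemma 3 and (11),
$$w(\hat G_n)^2\le C\{h_{k-2}(G)+h\}\le Cw(G)^2/d_1^2.$$
For $\check K_n$, we have $W_{k-2}\le CL/d_1^4$, by (10) if $k\ge3$ and by $W_0=n$ if $k=2$. In both cases, under-fitting implies
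$$l_n(G)-\ell_{k-1}\le a_n+\log(1/d_1)+O(\log L).$$

By (13), the probability of this event tends to zero uniformly over cascades with $\Lambda>(s+\epsilon+V/4)L$, for any fixed $\epsilon>0$. Therefore
$$U_k\le\Pi_k(\{nh^2\le tL\}\setminus\mathcal C)+\Pi_k\{G\in\mathcal C:\Lambda\le(s+\epsilon+V/4)L\}+o(r_n).$$
Apply Lemma 4, letting $\kappa\to0$ and then $\epsilon\to0$. This gives $\limsup U_k/r_n\le B_ke_k(s)$. Theorem 1 supplies the matching lower bound. ♠

**Proof of Theorem 3.** We have $r_{n,k}=o(r_{n,K})$ for $k<K$. By (1) and Theorem 2, both new methods with $s=0$ have error asymptotic to $p_KB_Ke_K(0)r_{n,K}$, which is the stated quantity.

The posterior mode minimizes $R_n$, so it has $O_K=O(r_{n,K})$. Theorem 1, with $s=0$, shows that its error is asymptotically no smaller. ♠

For information criteria we also need a lower bound on the chance of a large spurious gain in likelihood.

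**Lemma 7** *Fix $2\le k\le K$ and $0<\tau<\tau'$. Fix $G$ of order $k-1$, with support in the interior of $\Theta$. Then $n^{\tau'}P_G(\ell_k-\ell_{k-1}>\tau L)\to\infty$.*

**Proof.** Let $T$ be the span, in $L^2(f_G\,d\nu)$, of the scores of the $2k-3$ parameters of $G$. Let $\psi$ be the residual of $\pi_1f''(\cdot\,;\theta_1)/(2f_G)$ after projection on $T$. By $A_2$, $\psi\ne0$.

For small $v>0$, shift the parameters of $G$ by $-v$ times the projection coefficients. Then split the first support point into two equally weighted points, at distance $\sqrt v$ on either side. The resulting $G_v\in\mathcal M_k$ satisfies
$$f_{G_v}/f_G-1=v\psi+O(v^{3/2}Q).$$

Suppose $G'\in\mathcal M_{k-1}$ and $\chi(G',G_v)\le\chi(G,G_v)$. By Lemma 1, $D(G',G)=O(v)$. The moment map is continuous and injective on the compact set $\mathcal M_{k-1}$, and its Jacobian at $G$ is nonzero. So the parameters of $G'$ are within $O(v)$ of those of $G$. It follows that $f_{G'}/f_G-1$ is within $O(v^2Q)$ of an element of $T$.

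Since $\psi\perp T$ and $|f_G/f_{G_v}-1|\le CvQ$, we obtain
$$\inf_{G'\in\mathcal M_{k-1}}\chi^2(G',G_v)\sim\chi^2(G,G_v)\sim v^2\|\psi\|_G^2.$$

Choose $\tau<\tau_1<\tau_2<\tau'$, and choose $v$ so that $nv^2\|\psi\|_G^2/2=\tau_1L$. By Lemma 2(c), the event
$$\{\ell_k-\ell_{k-1}>\tau L,\ \ l_n(G_v)-l_n(G)\le\tau_2L\}$$
has $P_{G_v}$-probability tending to one. Its $P_G$-probability is therefore at least $n^{-\tau_2}\{1-o(1)\}$. ♠

**Proof of Theorem 4.** (a) Take $A=\lambda+2$. Over-fitting requires $\ell_K-l_n(G)\ge t_n$. By Lemma 2(b), $O_k\le L^Ce^{-t_n}+n^{-A}$, which gives both upper bounds on $O_k$.

Under-fitting implies (17). As before, it is then confined to $\{nh^2\le tL\}$, apart from probability $n^{-A}$. In particular, at a fixed $G$ it eventually has probability at most $n^{-A}$.

Let $\lambda<\tau<\tau'<\lambda+1$. For large $n$, the criterion does not select $k-1$ when $\ell_k-\ell_{k-1}>\tau L$. Lemma 7 and Fatou's lemma therefore give $n^{\tau'}O_k\to\infty$. Hence $O_k=n^{-\lambda+o(1)}$.

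On $\mathcal C$, orders below $k-1$ are excluded as in the proof of Theorem 2. By (13), the probability of under-fitting tends uniformly to one where $\Lambda\le(\lambda-\epsilon)L$. It tends uniformly to zero where $\Lambda>(\lambda+\epsilon)L$. Lemma 4, with constant $g$, gives $U_k\sim B_k\lambda^{1/4}r_{n,k}$.

(b) Pass to a subsequence along which $R_n/r_{n,K}$ tends to its lower limit, which we may assume finite. Put $t_n=c_{n,K}-c_{n,K-1}$.

Suppose that $t_n\le\tau L$ along a further subsequence, for some $0<\tau<1/4$. Along it, the order $K-1$ is not selected when $\ell_K-\ell_{K-1}>\tau L$. Lemma 7 and Fatou's lemma then give $n^{\tau'}R_n\to\infty$ for $\tau<\tau'<1/4$. This contradicts $R_n=O(r_{n,K})$. Hence $\liminf t_n/L\ge1/4$ along the chosen subsequence.

The order $K$ is not selected when $\ell_K-\ell_{K-1}<t_n$. By (13) with $k=K$, for fixed $0<\epsilon<1/4$,
$$U_K\ge\{1-o(1)\}\,\Pi_K\{G\in\mathcal C:\Lambda\le(\tfrac14-\epsilon)L\}.$$
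Lemma 4(c) and (1) give the stated bound. It is attained by part (a) with $\lambda=1/4$. It exceeds the constant in Theorem 3 when $K\ge3$, because then $E(S_K^{1/4})<1$. ♠
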